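# Relative-error classical evaluation of exponentially concentrated projected quantum kernels in two and more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected quantum kernels built from deep random circuits concentrate exponentially in the depth. Their data-dependent part is then out of reach both for sampling and for simulation with inverse-polynomial additive error. We prove that it can nevertheless be computed. Consider an alternating layered ansatz on $n$ qubits in a periodic lattice of dimension $D\ge2$, with Haar-random blocks of constant size $m\ge8$ and any depth $L\le n/(8m)$. Assume that each block of the input state is at least inverse-polynomially far from maximally mixed. For all but a fraction $\delta$ of the circuits, a classical algorithm returns a local Pauli expectation value to *multiplicative* error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$, although the value is $e^{-\Omega(L)}$. The input enters only through polynomially many Pauli expectation values of inverse-polynomial accuracy, so it may be an unknown entangled state. Under the same depth and input conditions, two-qubit gates are handled in polynomial time on expander wirings and in time $e^{O(\sqrt n)}$ on the square lattice. The main step is a proof that Pauli paths do not cancel in a typical circuit.

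## 1 Introduction

Quantum kernel methods compare data through the quantum states that encode them [1]. Projected quantum kernels compare only small reduced density matrices [2], but they can still suffer from vanishing similarity: all kernel values approach one constant, and exponentially many shots are needed to tell them apart [3].

Suzuki and Li [4] analyzed this effect for the alternating layered ansatz (ALA) of Ref. [5]. They found that the variance is governed by the circuit depth and by the purities of the input state. They concluded that the circuit should be shallow and the input weakly entangled, and that classical shadows cease to help once the kernel concentrates. This leaves open whether the information in a concentrated kernel is really inaccessible.

Classical simulation has so far addressed the regime in which the signal is large [6, 7]. Angrisani et al. [8] estimate observables of random circuits of any depth with small additive error, but their guarantee needs time exponential in $L$ to resolve a signal of size $e^{-\Theta(L)}$. Recent algorithms for out-of-time-order correlators in one dimension also reach inverse-polynomial additive error [9, 10]. The closest idea to ours is due to Nahum, Roy, Vijay and Zhou [11]. They argued, with numerical support, that above one dimension the root-mean-square correlator is dominated by operator trajectories that stay thin. They also stressed that the typical correlator generally differs from its root mean square. An error that is small relative to the variance can therefore be much larger than the value for the circuit at hand.

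In this work, we prove a multiplicative guarantee for the individual circuit. It holds for Haar-random ALAs on periodic lattices with $D\ge2$, blocks of $m\ge8$ qubits and depth up to $n/(8m)$. In this range the depth factor of the variance costs only polynomial time, and the input matters only through the distance of its blocks from maximally mixed. A second theorem covers all block sizes, at a cost exponential in the number of layers needed to connect the whole system. We know of no earlier multiplicative guarantee for local observables of typical deep random circuits.

We use the orthogonality of Pauli paths [12], the biased walk that describes second moments [13], and a splitting of paths at their narrow points as in Ornstein–Zernike theory [14]. From Fefferman, Ghosh and Zhan [15] we take a small-ball inequality and the idea of following one thread of gates. The new ingredients are a bound on the loss along a thread that beats the decay of all wider trajectories, and a lemma that compares the full signed path sum with its individual terms.

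Section 2 fixes the setting, Section 3 states the results and the algorithm, and Section 4 discusses consequences and limitations. The proofs are in the appendices.

## 2 Preliminary

### 2.1 Projected quantum kernels

A data point $x$ is encoded as $U(x)\rho_0U(x)^\dagger$. Let $\rho_\kappa(x)$ be its marginal on a set $S_\kappa$ of $n_\kappa$ qubits. As in Ref. [4], we study
$$k(x,x')=\mathrm{Tr}[\rho_\kappa(x)\rho_\kappa(x')]=2^{-n_\kappa}+G(x,x'),\qquad G(x,x')=2^{-n_\kappa}\,v(x)\cdot v(x').$$
Here $v(x)$ lists the expectation values of the non-identity Pauli strings on $S_\kappa$. All dependence on the data lies in the centered kernel $G$. It therefore suffices to compute, for one such string $O$,
$$f=\mathrm{Tr}[O\,U\rho_0U^\dagger].$$
We write $\langle Q\rangle=\mathrm{Tr}[Q\rho_0]$.

### 2.2 Setting in our analysis

Layers are numbered from the measurement, so $U=V_1V_2\cdots V_L$. Each layer partitions the qubits into blocks of $m\ge2$ qubits, and each block carries an independent Haar-random unitary of dimension $N=2^m$. The set $S_\kappa$ lies in one block of layer 1. This includes blocks $W\,S(x)$, where $S(x)$ is any encoding gate and the Haar-random $W$ is shared by all data points.

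A *thread* is a sequence of blocks in consecutive layers in which neighbors share a qubit. A set of qubits *cuts* a block if it contains some but not all of its qubits. We consider two kinds of wiring.

**Case (1): lattice ALAs.** The sites form the torus $\mathbb Z_\ell^D$ with $\ell\ge4$ even, and each site holds $r$ qubits. Odd layers use the cubes $2z+\{0,1\}^D$, and even layers use the same cubes shifted by $(1,\dots,1)$. Thus $m=2^Dr$. For $D=1$ this is the ALA of Ref. [4] with periodic boundary.

**Case (2): expanding wirings.** There are a constant $p$ and a function $\phi\ge1$ with $\phi(y)\to\infty$, both independent of $n$, such that any set of $y$ qubits, $1\le y\le n/2$, cuts at least $\phi(y)$ blocks among any $p$ consecutive layers. We let $\Delta\ge1$ be such that every block is joined by a thread to every block $\Delta$ layers further on.

By edge isoperimetry [16], lattice ALAs with $D\ge2$ are expanding with $p=2$. The two-qubit brickwork on the periodic square lattice is expanding with $\Delta=O(\sqrt n)$. So is a cyclic repetition of $p$ perfect matchings whose union is an expander, with $\Delta=O(\log n)$.

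The input $\rho_0$ may be entangled or mixed. We assume only that, for a known $\chi\in(0,1]$,
$$2^m\,\mathrm{Tr}[\rho_{0,g}^2]-1\ge\chi^2\quad\text{for every block $g$ of layer $L$},\tag{1}$$
where $\rho_{0,g}$ is the marginal on $g$. Pure product states and the GHZ state have $\chi=1$. Constants $c,C>0$, and the degrees of all polynomials, depend only on $m,D,p$ and $\phi$.

## 3 Results

### 3.1 Main results

We first record that these kernels do suffer from vanishing similarity.

**Proposition 1.** *For an expanding wiring, any input and $L\le n/(8m)$, we have $\mathbb E f^2\le Ce^{-cL}$. A procedure that sees only copies of $\rho_\kappa$ needs $e^{\Omega(L)}$ of them to find the sign of $f$ with probability $2/3$.*

The main theorem shows that this exponentially small number can be computed efficiently.

**Theorem 1.** *Consider a lattice ALA with $D\ge2$, $m\ge8$ and $L\le n/(8m)$, and an input satisfying (1). Let $\varepsilon,\delta\in(0,1)$ and $Y=n/(\varepsilon\delta\chi)$. There are a list of $\mathrm{poly}(Y)$ Pauli strings, independent of the block unitaries, and a deterministic classical algorithm with running time $\mathrm{poly}(Y)$, with the following property. Given the block unitaries and the values $\langle Q\rangle$ on the list to accuracy $1/\mathrm{poly}(Y)$, the algorithm outputs $\tilde f$ with*
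$$|\tilde f-f|\le\varepsilon|f|$$
*with probability at least $1-\delta$ over the circuit. On the same event, $|f|\ge e^{-CL}/\mathrm{poly}(Y)$.*

Since $m$ is a multiple of $2^D$, the only lattice ALA with $D\ge2$ that is left out has $D=2$ and $m=4$. The next theorem has no condition on the block size.

**Theorem 2.** *For any $m\ge2$, any expanding wiring, $L\le n/(8m)$ and an input satisfying (1), the conclusion of Theorem 1 holds with $Y=ne^{\Delta}/(\varepsilon\delta\chi)$.*

For two-qubit gates, this gives polynomial time on expander wirings. On the square lattice it gives time $e^{O(\sqrt n)}\mathrm{poly}(1/(\varepsilon\delta\chi))$, even at depth $\Theta(n)$, where sampling needs $e^{\Omega(n)}$ shots.

**Corollary 1.** *In the setting of either theorem, take data points $x_1,\dots,x_{n_d}$ whose circuits each have the law of Section 2.2, with arbitrary dependence between them. In time $\mathrm{poly}(n_d,Y)$ one obtains, with probability at least $1-\delta$, estimates satisfying*
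$$|\tilde G(x_i,x_j)-G(x_i,x_j)|\le\varepsilon\sqrt{G(x_i,x_i)\,G(x_j,x_j)}\quad\text{for all } i,j.$$
*If the circuits are pairwise independent, the right side can be replaced by $\varepsilon|G(x_i,x_j)|$. If the input is unknown, single-qubit Pauli measurements on $\mathrm{poly}(n_d,Y)$ copies of it suffice.*

The number of copies must grow with $1/\chi$. Let $H$ be the average of one Pauli $Z$ from each block of layer $L$. For $0<y\le1$, the inputs $2^{-n}(I\pm yH)$ satisfy (1) with $\chi=ym/n$ and give opposite values of $f$. Their trace distance is at most $y$, so $\Omega(1/(n\chi))$ copies are necessary.

### 3.2 The algorithm

A *history* is a sequence of qubit sets $A_{t_0},\dots,A_t$. Each $A_i$ arises from $A_{i-1}$ by filling or emptying every block of layer $i$ that $A_{i-1}$ cuts, and each such block counts as one *cut*.

Fix a constant $K$ and a budget $J=O(\log Y)$, both chosen in Appendix B. Let $\mathcal F_t$ consist of the Pauli strings supported in $A_t$ for some history with $|A_{t_0}|\le Km$ and at most $J$ cuts. It contains every string of weight at most $Km$. Each cut is a binary choice and adds fewer than $m$ qubits, so
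$$|\mathcal F_t|\le(L+1)(n+1)^{Km}\,2^J\,4^{m(K+J)}=\mathrm{poly}(Y),$$
and $\mathcal F_t$ can be listed in polynomial time.

The algorithm starts from $O$. For $t=1,\dots,L$, it conjugates the current operator by $V_t$ and keeps only the coefficients in $\mathcal F_t$. Each of these is computed directly from the coefficients in $\mathcal F_{t-1}$. The output is the expectation value of the final operator in $\rho_0$.

The proof has three steps.

1. Along a single thread, a typical circuit retains a factor $\beta$ of the signal per layer, whatever the other paths do.
2. Wider trajectories decay faster than this, even in mean square. This bounds the discarded paths by the forward and backward amplitudes at the two ends of a window of $O(\log Y)$ layers.
3. The product of those two amplitudes is, up to a small remainder, a coefficient of $f$ as a polynomial in $O(\log Y)$ block unitaries. Hence $f$ is at most polynomially smaller than it.

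## 4 Discussion & Conclusion

In the settings above, the two causes of vanishing similarity identified in Ref. [4] have different computational status. Up to depth $n/(8m)$, depth makes the signal exponentially small at only polynomial cost. An input whose blocks are nearly maximally mixed can impose a real cost in samples.

Measurement-first protocols also survive concentration. They were known to work for shallow ALAs [7]. Corollary 1 shows that measuring the *input* with inverse-polynomial accuracy determines a kernel that measurements of the output subsystem cannot resolve.

The Haar assumption does more work here than the 2-design assumption of Ref. [4]. With random Clifford blocks and a stabilizer input, $f$ has the same second moment but equals zero with probability $1-Ce^{-cL}$ or more. Second moments alone therefore cannot give the lower bound on $|f|$ that a multiplicative guarantee rests on.

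Several cases remain open. We do not obtain polynomial time for $D=1$, where dominant trajectories are expected to be wide [11], for $(D,m)=(2,4)$, or for two-qubit brickwork on lattices. We do not treat open boundaries or trained circuits. The degrees of our polynomials are large and have not been optimized.

## References

1. V. Havlíček et al., Supervised learning with quantum-enhanced feature spaces, Nature 567, 209 (2019).
2. H.-Y. Huang et al., Power of data in quantum machine learning, Nat. Commun. 12, 2631 (2021).
3. S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Exponential concentration in quantum kernel methods, arXiv:2208.11060.
4. Y. Suzuki and M. Li, Effect of alternating layered ansatzes on trainability of projected quantum kernel, arXiv:2310.00361.
5. M. Cerezo et al., Cost function dependent barren plateaus in shallow parametrized quantum circuits, Nat. Commun. 12, 1791 (2021).
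6. M. Cerezo et al., Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.
7. A. Basheer, Y. Feng, C. Ferrie and S. Li, Alternating layered variational quantum circuits can be classically optimized efficiently using classical shadows, arXiv:2208.11623.
8. A. Angrisani et al., Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.
9. Y. Liu, Y. Quek, S. Vardhan and T. Zhou, An efficient classical algorithm for OTOCs in chaotic quantum dynamics, arXiv:2611.12773.
10. L. Lewis et al., A provably efficient classical algorithm for simulating OTOC$^{(1)}$ in 1D, arXiv:2611.24640.
11. A. Nahum, S. Roy, S. Vijay and T. Zhou, Real-time correlators in chaotic quantum many-body systems, arXiv:2205.11544.
12. D. Aharonov et al., A polynomial-time classical algorithm for noisy random circuit sampling, arXiv:2211.03999.
13. A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brandão, Random quantum circuits anti-concentrate in log depth, arXiv:2011.12277.
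14. M. Campanino, D. Ioffe and Y. Velenik, Ornstein–Zernike theory for finite range Ising models above $T_c$, Probab. Theory Relat. Fields 125, 305 (2003).
15. B. Fefferman, S. Ghosh and W. Zhan, Anti-concentration for the unitary Haar measure and applications to random quantum circuits, arXiv:2407.19561.
16. B. Bollobás and I. Leader, Edge-isoperimetric inequalities in the grid, Combinatorica 11, 299 (1991).
17. Yu. Baryshnikov, GUEs and queues, Probab. Theory Relat. Fields 119, 256 (2001).
18. C. Borell, Complements of Lyapunov's inequality, Math. Ann. 205, 323 (1973).

## A Preliminaries

### A.1 Pauli paths and Haar-random blocks

For non-identity strings $P,Q$ on a block, put $\mathrm{Ad}(W)_{PQ}=N^{-1}\mathrm{Tr}[QW^\dagger PW]$. This matrix is orthogonal. For Haar-random $W$, its entries are centered and uncorrelated, with variance $1/(N^2-1)$.

The transition amplitude $M_t(P,Q)=2^{-n}\mathrm{Tr}[QV_t^\dagger PV_t]$ is a product over the blocks of layer $t$. A block contributes $1$ if both strings are trivial on it, an entry of $\mathrm{Ad}(W)$ if neither is, and $0$ otherwise. We have
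$$f=\sum_{P_0=O,\,P_1,\dots,P_L}\ \prod_{t=1}^LM_t(P_{t-1},P_t)\,\langle P_L\rangle .$$
We ignore paths for which some $M_t$ vanishes identically. A block of layer $t$ is *active* if $P_{t-1}$, or equivalently $P_t$, is nontrivial on it. Distinct path segments over the same time interval have uncorrelated amplitudes.

**Lemma 1.** *Let $F$ be a real function of independent Haar unitaries $W_1,\dots,W_j$ that is affine in each $\mathrm{Ad}(W_i)$. Let $z$ be the coefficient of a monomial containing one entry of each of these matrices. Then for $y\ge0$,*
$$\Pr\big[|F|<e^{-C(j+y)}|z|\big]\le e^{-y}.$$

*Proof.* By [15, Theorem 1.6], a polynomial $F$ in the entries of a Haar unitary and their conjugates satisfies $\Pr[|F|^2\le u\,\mathbb E|F|^2]\le Cu^c$. The constants depend only on the dimension and the degree. For $j=1$ we have $\mathbb EF^2\ge z^2/(N^2-1)$. Hence $\mathbb E|F|^{-\nu}\le C|z|^{-\nu}$ for some $\nu>0$ depending only on $N$. Integrating out one unitary at a time gives $\mathbb E|F|^{-\nu}\le C^j|z|^{-\nu}$. Apply Markov's inequality. ∎

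**Lemma 2.** *Let $X\neq0$ be traceless and Hermitian on a block, and let $S$ be a set of $r$ of its qubits, with $q=2^r$. Let $\xi$ be the fraction of the squared Pauli coefficients of $W^\dagger XW$ carried by strings supported in $S$. There is an absolute constant $\nu>0$ such that*
$$\mathbb E\,\xi^{-\nu/2}\le\beta^{-\nu},\qquad \beta^2:=0.38\,(q^2-1)/N^2 .$$

*Proof.* Normalize the coefficients $y_P$ of $W^\dagger XW$ to unit Euclidean norm. They all have the same symmetric law, with variance $\sigma^2=1/(N^2-1)$.

This law is log-concave. Indeed, if $X$ has simple spectrum, the eigenvalues of the leading principal submatrices of $W^\dagger XW$ are uniformly distributed on a convex polytope [17]. The diagonal entries, and hence $y_P$ for diagonal $P$, are linear functions of these eigenvalues. General $X$ follows by a limit.

By Borell's theorem [18], $a\mapsto\mathbb E|y_P|^a/\Gamma(a+1)$ is then log-concave on $(-1,\infty)$. Comparing $a=-\nu,0,2$ gives, for $0<\nu<1$,
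$$\mathbb E|y_P|^{-\nu}\le\Gamma(1-\nu)(\sigma^2/2)^{-\nu/2}.$$

If $P$ and $P'$ anticommute, then $P,P',iPP'$ span a copy of $\mathfrak{su}(2)$. Their three coefficients form a rotation-invariant vector, of length $\varrho$ say. So $|y_P|$ is $\varrho$ times an independent uniform variable on $[0,1]$, and
$$\mathbb E\varrho^{-\nu}=(1-\nu)\,\mathbb E|y_P|^{-\nu}\le\Gamma(2-\nu)(\sigma^2/2)^{-\nu/2}.$$

Every non-identity string on $S$ lies in equally many such triples on $S$. Thus $\xi$ is $(q^2-1)/3$ times the average of $\varrho^2$ over these triples. By convexity,
$$\mathbb E\,\xi^{-\nu/2}\le\Big[\tfrac16\,\Gamma(2-\nu)^{-2/\nu}(q^2-1)\sigma^2\Big]^{-\nu/2}.$$
As $\nu\to0$, the factor $\frac16\Gamma(2-\nu)^{-2/\nu}$ tends to $e^{2(1-\gamma_E)}/6=0.388\ldots$, where $\gamma_E$ is Euler's constant. ∎

### A.2 Second moments

The matrix $\mathbb E M_t(P,Q)^2$ is stochastic. It replaces the string on each active block by a uniform non-identity string.

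Let $u_A$ be the uniform distribution on the $4^{|A|}$ strings supported in $A$. One layer maps $u_A$ to $\mathbb E\,u_{A'}$, where $A'$ is random. Each cut block with $j$ qubits in $A$ is independently filled with probability $(1-4^{-j})/(1-4^{-m})$, and emptied otherwise. The trajectories of this chain are the histories of Section 3.2.

A cut block multiplies the expectation of $2^{-|A|}$ by
$$\alpha_j=\frac{2^j+2^{m-j}}{2^m+1}\le\alpha:=\alpha_1<1 .$$
Consequently, for nonempty $A$,
$$\lambda(A):=\mathbb E\big[2^{|A|-|A'|}\,\mathbf 1(A'\ne\emptyset)\big]\le\prod_{\text{cut blocks}}\alpha_j .\tag{2}$$
The weight $2^{-|A|}$ controls both ways in which a segment can end, at a fixed string or at the input:
$$u_A(Q)\le2^{-|A|},\qquad\sum_Qu_A(Q)\langle Q\rangle^2=2^{-|A|}\,\mathrm{Tr}[\rho_{0,A}^2]\le2^{-|A|}.\tag{3}$$

**Lemma 3.**

*(a) Run the chain up to time $t_1$. Let $E$ be an event on which all sets are nonempty. Suppose that $\prod_{t<t_1}\lambda(A_t)\le z$ for each history in $E$ whose sets all have at most $n/2$ qubits. Then $\mathbb E[2^{-|A_{t_1}|};E]\le z+2^{-n/2}$. This remains true if fixed qubits are added to the set at one time.*

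*(b) For an expanding wiring, any $p$ consecutive steps from a set $A$ with $1\le|A|\le n/2$ contain at least $\phi(|A|)/(1+pm)$ cuts, and hence at least one.*

*Proof.* (a) The process $2^{-|A_t|}/\prod_{i<t}\lambda(A_i)$, set to zero once a set is empty, is a supermartingale. It bounds the contribution of the histories with small sets by $z$. The process $2^{-|A_t|}$ is also a supermartingale. Stopping it when $|A_t|>n/2$ bounds the rest by $2^{-n/2}$. Adding qubits only decreases both processes.

(b) If there are $j$ cuts, every set in these steps differs from $A$ in at most $mj$ qubits. So $A$ itself cuts at most $j+pmj$ blocks of these layers. ∎

## B Proofs of the main results

Put $\Lambda=\log(10Y)$. We write $X\lesssim X'$ for $X\le e^{C\Lambda}X'$. A statement holds *typically* if it fails with probability at most $e^{-3\Lambda}$. By Markov's inequality, any $e^{O(\Lambda)}$ random variables are typically all $\lesssim$ their root mean squares.

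We will choose a window length $w=O(\Lambda)$ and then $J=O(\Lambda)$. The constants in Lemmas 4–6 do not depend on these choices. Until Section B.5 we assume $n\ge C_*\Lambda$, where $C_*$ is chosen last. We take it so large that $n$ exceeds any required constant and
$$2^{-n/4}\le\alpha^{J},\qquad 2^{-n/4}\le\alpha^{w}.\tag{4}$$

In Case (1), $\beta$ is the constant of Lemma 2 with $S$ a site. In Case (2), it is the constant with $S$ one qubit.

### B.1 Wide sets decay faster than a thread

**Lemma 4.** *There are constants $K$ and $\eta$, with $N^{-2}\le\eta<\beta^2$, such that the following holds. If $T$ consecutive sets $A_t$ of a history each consist of more than $K$ blocks of layer $t$ and have at most $n/2$ qubits, then $\prod\lambda(A_t)\le C\eta^T$. In the setting of Theorem 1 we can take $K=1$.*

*Proof.* **Case (1).** Put $d=2^D$, so that $N=q^d$, and take $\eta=0.35(q^2-1)/N^2$. We show that $\lambda(A)\le\eta$ for each such set $A$.

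The set $A$ cuts no block of its own layer, so it cuts at least $\phi(|A|)$ blocks of the next one. By (2), the claim holds once $|A|$ exceeds a constant. Smaller sets do not wrap around the torus, so we may work in $\mathbb Z^D$.

Label blocks by their centers. A block $z$ shares one site with each next-layer block $z+\sigma$, where $\sigma\in\{\pm1\}^D$. Fix $\sigma$ and order the blocks of $A$ by decreasing $\sigma\cdot z$. The other blocks of the same layer that meet $z+\sigma$ are $z+\sigma-\sigma'$ with $\sigma'\ne\sigma$, and each has a larger inner product with $\sigma$. Hence, if $z$ is $i$-th in the order, the block $z+\sigma$ has at most $i$ sites in $A$.

Share the factor $\alpha_{rj}$ of a block with $j$ sites in $A$ equally among these sites. Each receives $\mu_j=\alpha_{rj}^{1/j}\le1$. This is nondecreasing in $j$, because $\alpha_j$ is log-convex and $\alpha_0=1$. Different pairs $(z,\sigma)$ give different sites. Using the first two blocks for each $\sigma$, and $\alpha_{rj}\le q^{-j}(1+q^{2j-d})$, we get
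$$N^2\lambda(A)\le N^2(\mu_1\mu_2)^d\le(1+q^{2-d})^d\,(1+q^{4-d})^{d/2}.$$
We compare this with $N^2\eta=0.35(q^2-1)$.

- For $D=2$, the condition $m\ge8$ means $q\ge4$. The bound is at most $5.1$, while $N^2\eta\ge5.25$.
- For $D\ge3$ and $(D,q)\ne(3,2)$, the bound is at most $\exp(dq^{4-d})\le e^{1/32}<1.05\le N^2\eta$.
- For $(D,q)=(3,2)$, the bound is below $1.45$, and we need $1.05$. If $A$ has at least three blocks, the third block for each $\sigma$ gives a further factor $\mu_3^8<0.01$. If $A$ has two blocks, we subtract the outcome $A'=\emptyset$, which is excluded from $\lambda$ but counted on the right of (2). It involves at most 16 blocks, each with $j\le2$, and $\sum j=16$. Its contribution is $\prod2^{-j}(1-4^{j-8})/(1-4^{-8})\ge0.99N^{-2}$. So $N^2\lambda(A)\le0.46$.

**Case (2).** Take $\eta=N^{-2}$. By (2) and Lemma 3(b), for large $K$ every $p$ consecutive steps contribute a factor at most $N^{-2p}$. ∎

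Define $\theta\in(0,1)$ by $\eta^{1-\theta}=\beta^2$. The depth bound $L\le n/(8m)$ gives
$$2^{-n/4}\le\eta^L.\tag{5}$$

### B.2 Splitting paths at narrow layers

For $0\le\tau\le L$, let $f^{(\tau)}$ be the sum over paths with $P_t\in\mathcal F_t$ for all $t\le\tau$. Then $f^{(0)}=f$, and $f^{(L)}$ is the output of the algorithm on exact data. Until Section B.5 we fix $\tau$ and consider only these paths.

Let $a_t(P)$ be the sum of the amplitudes of the initial segments that end at $P_t=P$. Let $b_t(P)$ be the sum over the continuations from $P_t=P$, including the factor $\langle P_L\rangle$.

A layer is *narrow* for a path if it has at most $K$ active blocks, and *wide* otherwise. Layer 1 is always narrow. A *node* $h$ is a nonempty set of at most $K$ blocks of one layer $t(h)$. Its strings are those that are nontrivial on exactly these blocks. They are never truncated, and $M_{t(h)}$ acts orthogonally on their span. We define two Euclidean norms over the strings of $h$:

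- $\|a\|_h$ is the norm of $a_{t(h)-1}$, or equivalently of $a_{t(h)}$;
- $\|b\|_h$ is the norm of $b_{t(h)}$, or equivalently of $b_{t(h)-1}$.

We add one more node, the *sink*, in layer $L+1$. It has $\|b\|=1$ and is joined to every block of layer $L$. We write $h\to h'$ if a thread, possibly a single block, leads from a block of $h$ to a block of $h'$. There are $\lesssim1$ nodes.

Let $1\le s_0<s_1\le L+1$, and take a set of paths defined by a condition on $P_{s_0},\dots,P_{s_1-1}$. Sort these paths by the node $h$ of their last narrow layer $\le s_0$ and the node $h'$ of their first narrow layer $\ge s_1$. If the latter does not exist, $h'$ is the sink. The sum of the amplitudes is then bounded in modulus by
$$\sum_{h,h'}\|a\|_h\,\|X_{h,h'}\|_2\,\|b\|_{h'}.\tag{6}$$
The matrix $X_{h,h'}$ has bounded size. Its entries sum the segments from a string of $h$ at time $t(h)$ to a string of $h'$ at time $t(h')-1$, or to the input. These segments have $(s_0-t(h))+(t(h')-s_1)$ prescribed wide layers. We also use this splitting at one end only.

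**Lemma 5.** *Let $X$ be the sum of the amplitudes of a fixed set of segments. The segments start at a fixed string of a node $h$ at time $t(h)$, and end at a fixed string or at the input. Suppose that $T$ fixed layers, forming at most two intervals, are wide for all of them.*

*(a) We have $\mathbb EX^2\le C\beta^{2T}$.*

*(b) If, for a fixed $t$, all the segments have $P_t\notin\mathcal F_t$, then $\mathbb EX^2\le C\beta^{2T}\alpha^{\theta J}$.*

*(c) Let $\gamma$ be a segment whose active blocks form a thread in layers $s,\dots,s'=s+w$, disjoint from the $T$ wide layers. Suppose that each segment agrees with $\gamma$ on the inputs and outputs of these blocks, and has some other active block in these layers. If the factors of the thread's blocks are omitted from the amplitudes, then $\mathbb EX^2\le C\beta^{2T}\alpha^{w/p}$.*

*Proof.* By orthogonality, $\mathbb EX^2$ is the total weight of the segments under the stochastic matrices of Section A.2. Keep only the stated restrictions and the fact that all strings are nontrivial.

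Let $A_{t(h)}$ be the union of the blocks of $h$. The initial point mass is at most $4^{Km}u_{A_{t(h)}}$. By induction on $t$, the restricted weight at time $t$ is at most $4^{Km}\,\mathbb E[u_{A_t};E_t]$. Here $E_t$ is the event that each set so far supports a string obeying the restriction at its time. By (3), it remains to apply Lemma 3(a). The term $2^{-n/2}$ is absorbed using (4) and (5).

(a) At a wide layer, the set has more than $K$ blocks. Lemma 4 gives $\prod\lambda\le C\eta^T$.

(b) By the definition of $\mathcal F_t$, the history has more than $J$ cuts. So also $\prod\lambda\le\alpha^J$, and $\min(\eta^T,\alpha^J)\le\beta^{2T}\alpha^{\theta J}$.

(c) In layers $s,\dots,s'$, the string is the product of the string of $\gamma$ and a nontrivial string $P'$ that avoids the thread. We follow only $P'$ in these layers, and drop the condition that it avoids the thread.

Removing the string of $\gamma$ at time $s-1$ turns $u_A$ into a measure bounded by $u_A$. Reinserting it at time $s'$, on the last block $g'$ of the thread, turns $u_A$ into a measure bounded by $N^2u_{A\cup g'}$. In between, the sets are nonempty, so Lemma 3(b) gives at least $\lfloor w/p\rfloor$ cuts. Together with Lemma 4 for the wide layers, this gives $\prod\lambda\le C\eta^T\alpha^{w/p}$. ∎

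### B.3 Lower bounds along threads

**Lemma 6.** *Typically, for all blocks $g$ and all nodes $h,h'$,*
$$h\to g\ \Rightarrow\ \beta^{t(g)-t(h)}\|a\|_h\lesssim\|a\|_g,\qquad g\to h'\ \Rightarrow\ \beta^{t(h')-t(g)}\|b\|_{h'}\lesssim\|b\|_g .$$

*Proof.* First let $h$ be a single block, and fix one thread $g_0=h,g_1,\dots,g_T=g$. The part of the operator supported inside $g_i$ after its layer is the conjugate of the part supported inside $g_i$ before it. Strings on the qubits shared with $g_{i+1}$ are strings of the node $g_{i+1}$. Hence
$$\|a\|_{g_{i+1}}\ge\sqrt{\xi_i}\,\|a\|_{g_i},$$
where $\xi_i$ obeys Lemma 2 conditionally on the lower-numbered layers. (Put $\xi_i=1$ if $\|a\|_{g_i}=0$.) By Markov's inequality, $\prod_i\sqrt{\xi_i}\ge e^{-y}\beta^T$ except with probability $e^{-\nu y}$. Take $y=C\Lambda$ and a union bound over pairs of blocks.

The same argument with the layers reversed applies to $b$. For the sink, use that $\|b\|_g\ge\chi$ in layer $L$, which is assumption (1). This completes **Case (1)**, where $K=1$.

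**Case (2).** Here $\Delta\le\Lambda$, and it remains to treat nodes with several blocks.

Suppose $t(g)=t(h)+\Delta$. Join every block of $h$ to $g$ by a thread, merging threads when they meet. For a string $P$ of $h$, this gives a segment from $P$ at time $t(h)-1$ to a string $Q$ of $g$ at time $t(g)-1$. It has at most $K\Delta$ active blocks and is never truncated.

View $a_{t(g)-1}(Q)$ as a function of these blocks. The monomial of our segment has coefficient exactly $a_{t(h)-1}(P)$. Indeed, any other path containing the monomial has a nontrivial part that avoids these blocks. Such a part cannot disappear, so the path does not end at $Q$. Lemma 1 and a union bound give $\|a\|_h\lesssim\|a\|_g$. With the single-block bound, this proves the claim for *every* $g$ with $t(g)\ge t(h)+\Delta$.

Now let $0\le t(g)-t(h)<\Delta$. If $t(g)>\Delta$, split the paths leading to $h$ at their last narrow layer $\le t(g)-\Delta$. Lemma 5(a) and the case just proved give
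$$\|a\|_h\lesssim\max_{h_0}\ \beta^{t(g)-\Delta-t(h_0)}\|a\|_{h_0}\lesssim\|a\|_g .$$
If $t(g)\le\Delta$, we may assume $\|a\|_h\ne0$. Then $g$ is joined to the block containing $O$, so $\|a\|_g\gtrsim1\ge\|a\|_h$.

For $b$, reverse the layers in the merging argument. At distances below $\Delta$, split at the first narrow layer $\ge t(g)+\Delta$, or at the sink. If $t(g)+\Delta>L$, use instead $\|b\|_{h'}\lesssim1$ from Lemma 5(a) and $\|b\|_g\gtrsim1$ from the sink bound. ∎

### B.4 Absence of cancellation

A *window* is an interval of layers $[s,s']\subseteq[1,L]$ with $s'-s=\min(w,L-1)$. For a window, put
$$\Phi=\max\big\{\|a\|_g\,\|b\|_{g'}:\ g\text{ a block of layer }s,\ g'\text{ a block of layer }s',\ g\to g'\big\}.$$

**Lemma 7.** *There is a choice $w=O(\Lambda)$ such that, for each fixed window, typically $\Phi\lesssim|f^{(\tau)}|$.*

*Proof.* Consider a pair $g\to g'$ as above, a string $P$ of $g$ and a string $Q$ of $g'$. For each such choice, fix a segment $\gamma$ from $P$ at time $s-1$ to $Q$ at time $s'$ whose active blocks form a thread.

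View $f^{(\tau)}$ as a function of the unitaries on this thread. The coefficient of the monomial of $\gamma$ is
$$z=a_{s-1}(P)\,b_{s'}(Q)+R .$$
The remainder $R$ collects the paths that agree with $\gamma$ on the thread and have another active block in the window, with the thread's factors omitted.

If $s=1$, then $R=0$, because layer 1 has only one active block. Otherwise $s'-s=w$, and we apply (6) to $R$ with $s_0=s-1$ and $s_1=s'+1$. The blocks $g$ and $g'$ are active, so only nodes with $h\to g$ and $g'\to h'$ contribute. By Lemma 5(c) and Lemma 6, typically, for all choices at once,
$$|R|\lesssim\alpha^{w/2p}\max_{h\to g,\ g'\to h'}\beta^{s-t(h)}\|a\|_h\ \beta^{t(h')-s'}\|b\|_{h'}\lesssim\alpha^{w/2p}\,\|a\|_g\|b\|_{g'} .$$
The implied constant does not depend on $w$ or $J$. Choose $w=O(\Lambda)$ so large that $|R|\le\|a\|_g\|b\|_{g'}/(2N^2)$.

For each choice, apply Lemma 1 conditionally on the unitaries off the thread. The thread has $O(\Lambda)$ blocks and there are $\lesssim1$ choices. So typically $|z|\lesssim|f^{(\tau)}|$ for all of them.

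Finally, take $g,g'$ attaining $\Phi$, and take $P,Q$ with the largest coefficients. Then $|a_{s-1}(P)\,b_{s'}(Q)|\ge\Phi/N^2$, so $|z|\ge\Phi/(2N^2)$. ∎

### B.5 Proof of Theorems 1 and 2

**Truncation error.** Let $1\le\tau\le L$, and fix a window containing $\tau$. The difference $f^{(\tau-1)}-f^{(\tau)}$ is the sum over those paths of $f^{(\tau-1)}$ that have $P_\tau\notin\mathcal F_\tau$. Apply (6) with $s_0=s$ and $s_1=s'+1$.

Every path has a thread of active blocks. So each contributing pair of nodes satisfies $h\to g\to g'\to h'$ for some blocks $g$ of layer $s$ and $g'$ of layer $s'$. Lemmas 5(b), 6 and 7, applied to $f^{(\tau-1)}$, show that typically
$$|f^{(\tau-1)}-f^{(\tau)}|\lesssim\alpha^{\theta J/2}\,\Phi\lesssim\alpha^{\theta J/2}\,|f^{(\tau-1)}| .$$
The implied constant does not depend on $J$. Choose $J=O(\Lambda)$ so that the relative change is at most $\varepsilon/(4L)$. Multiplying over $\tau$ gives
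$$|f^{(L)}-f|\le(e^{\varepsilon/4}-1)|f|\le\varepsilon|f|/3 .$$

**Size of $f$.** Follow a thread from the block containing $O$ to the sink. Lemmas 6 and 7 with $\tau=0$ give $|f|\gtrsim\Phi\gtrsim\beta^L$.

**Inexact input data.** The output is $f^{(L)}=\sum_{Q\in\mathcal F_L}a_L(Q)\langle Q\rangle$. Take $\tau=L$ and the window with $s'=L$. Split the paths ending at $Q$ at their last narrow layer $\le s$. Lemmas 5(a), 6 and 7 give, typically for all $Q\in\mathcal F_L$,
$$|a_L(Q)|\lesssim\max_{t(g)=s}\|a\|_g\le\Phi/\chi\lesssim|f^{(L)}| .$$
Since $|\mathcal F_L|\lesssim1$, errors of size $e^{-C\Lambda}$ in the values $\langle Q\rangle$ change the output by at most $\varepsilon|f|/3$.

**Precision and probability.** Each step of the algorithm is an orthogonal map followed by a projection, and $|f|\gtrsim\beta^L$. So $O(L+\Lambda)$ bits for the unitaries and the arithmetic keep rounding errors below $\varepsilon|f|/3$. The running time is $\mathrm{poly}(Y)$ by Section 3.2. We used a bounded number of typical events for each $\tau$, and their total failure probability is less than $\delta$.

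**Small $n$.** If $n<C_*\Lambda$, keep all $4^n\lesssim1$ strings. Apply Lemma 1 to a thread through all $L=O(\Lambda)$ layers, ending at a string with $|\langle Q\rangle|\ge\chi/N$. As in the case $s=1$ of Lemma 7, the coefficient of its monomial is $\langle Q\rangle$. So typically $|f|\gtrsim1$. Since $|a_L(Q)|\le1$, the statements on input accuracy and precision again hold. ∎

### B.6 Proof of Proposition 1 and Corollary 1

Start the chain of Section A.2 from the block containing $O$. By (3) and Lemma 3,
$$\mathbb Ef^2\le C\big(\alpha^{L/p}+2^{-n/2}\big)\le Ce^{-cL}.$$
Summing over $O$ shows that $\rho_\kappa$ has expected trace distance at most $Ce^{-cL/2}$ from the maximally mixed state. Replacing $j$ copies by maximally mixed states therefore changes the success probability by at most $Cje^{-cL/2}$. After this replacement the success probability is at most $1/2$, because the law of $f$ is symmetric. This proves Proposition 1.

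For Corollary 1, compute every coordinate of every $v(x_i)$ to relative error $\varepsilon'\le1$, using a union bound. By the Cauchy–Schwarz inequality, the error in $v(x_i)\cdot v(x_j)$ is at most $3\varepsilon'\|v(x_i)\|\,\|v(x_j)\|$. This is the first claim.

Suppose the two circuits are independent. Their joint law is unchanged when one of them is followed by a Haar unitary on $S_\kappa$. Lemma 1, applied to this unitary, gives
$$|v(x_i)\cdot v(x_j)|\ge e^{-C(1+y)}\,\|v(x_i)\|\,\|v(x_j)\|$$
except with probability $e^{-y}$. Take $y=\log(2n_d^2/\delta)$ and reduce $\varepsilon'$ by the corresponding polynomial factor.

Finally, each $\langle Q\rangle$ with $Q\in\mathcal F_L$ is the mean of a product of single-qubit Pauli outcomes. By Hoeffding's inequality, polynomially many copies of the input give all these values to the required accuracy. ∎
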